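\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\PP}[1]{\mathbb{P}\left\{{#1}\right\}}
\newcommand{\One}[1]{\mathbf{1}\left\{{#1}\right\}}
\newcommand{\Yt}{\widetilde{Y}}
\newcommand{\Lt}{\widetilde{\mathcal{L}}_n}
\newcommand{\zLt}{\widetilde{\mathcal{L}}^{0/1}_n}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bin}{\textnormal{Binomial}}

\title{Classification with many classes and corrupted labels:\\ two weights per memorized label}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Corrupted labels can regularize a classifier only if the classifier is unable to fit them. We determine how many it can fit, for a linear classifier with $d$ features and $K\to\infty$ classes. Suppose that $O(Kd)$ labels are redrawn independently from distributions whose largest atom tends to zero. Then, for any features fixed before the corruption, at most $(\frac12+o(1))Kd$ of the redrawn labels can be predicted correctly, or even ranked near the top. For uniform corruption and $d\gg\log K$, the constant $\frac12$ is attained. In that setting we obtain, to first order, the smallest training error and the smallest cross-entropy over all data sets. We also show that $Kd/2$ corrupted labels is the sharp threshold for guaranteeing that unpenalized multinomial logistic regression has a solution for features in general position. The constant cannot be found by counting parameters, since a linear model whose weights are shared across classes can fit twice as many labels.
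\end{abstract}

\section{Introduction}
Suppose that we wish to predict a label in $[K]=\{1,\dots,K\}$ from a feature vector in $\R^d$, by giving each class a linear score and choosing the class whose score is highest. This is the model behind multinomial logistic regression, and it is the last layer of most neural classifiers. If the training labels are linearly separable, the likelihood has no maximizer, and fitting drives the predicted probabilities to zero and one.

For two classes, \citet{LB} showed that a small amount of label corruption repairs this problem and acts like a penalty on the weights. Their result needs the dimension to be small relative to the sample size, and it places conditions on the distribution of the features. They ask what happens in high dimensions, and observe that the effect must eventually disappear, because a large enough model separates the corrupted labels too. We ask where it disappears when the number of classes is large. For example, the features might come from a pretrained network and the labels from a large vocabulary. We would then be reluctant to assume anything about the features, and so we look for an answer that holds for all of them.

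\subsection{Setting and notation}
We treat the features $X_1,\dots,X_n\in\R^d$ and the clean labels $Y_1,\dots,Y_n\in[K]$ as fixed and arbitrary. If they are random, we condition on them. The observed labels are
\[\Yt_i=\begin{cases}Y_i,&R_i=0,\\ Z_i,&R_i=1,\end{cases}\qquad R_i\sim\textnormal{Bernoulli}(\rho_i),\quad Z_i\sim q_i,\]
where all the $R_i$'s and $Z_i$'s are independent. The rate $\rho_i$ and the distribution $q_i$ on $[K]$ may depend on the clean data. We call the labels indexed by $I=\{i:R_i=1\}$ {\em corrupted}, and write $m=|I|$. By {\em homogeneous noise} we mean that $\rho_i\equiv\rho>0$ and that each $q_i$ is uniform. For $K=2$ this is the model of \citet{LB}, with flip probability $\rho/2$.

A linear classifier has weights $W=(w_1,\dots,w_K)$ and scores $f_{ik}(W)=w_k^\top X_i$. Throughout, we write
\[D=Kd\]
for the number of weights. The training error and the cross-entropy on the corrupted data are
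\begin{align*}
\zLt(W)&=\frac1n\sum_{i=1}^n\One{f_{i\Yt_i}(W)\le\max_{k\ne\Yt_i}f_{ik}(W)},\\
\Lt(W)&=\frac1n\sum_{i=1}^n\log\sum_{k=1}^K e^{f_{ik}(W)-f_{i\Yt_i}(W)}.
\end{align*}
We will also need a weaker notion of fitting a label. Define the {\em relative rank} of class $k$ at data point $i$ as
\[U_i(W,k)=\sum_{l=1}^K q_i(l)\cdot\One{f_{il}(W)\ge f_{ik}(W)},\]
and let
\[M_\gamma=\max_W\ \big|\{i\in I:U_i(W,\Yt_i)\le\gamma\}\big|.\]
Under homogeneous noise, $M_\gamma$ is the largest number of corrupted labels that one classifier can place among its top $\gamma K$ classes, with ties counted against it.

\subsection{Summary of questions and results}
Our question is how much of the corruption a linear classifier can absorb, when the features are as favorable to overfitting as possible. The main bounds are finite-sample, but they are sharp only as $K\to\infty$.

First, we find that {\bf memorizing a corrupted label takes two weights}. If no $q_i$ has an atom larger than $\gamma\to0$, and $m=O(D)$, then $M_\gamma\le(\frac12+o_P(1))D$. Explicit features attain this bound under homogeneous noise when $d\gg\log K$, and they do so by ranking the labels first. At the worst-case features, then, moving a label into a small top fraction of the classes is as expensive as predicting it exactly.

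Second, we obtain {\bf the worst-case overfitting curve}. Under homogeneous noise at a fixed rate $\rho$, with $D/n\to\kappa$ and $d\gg\log K$, the smallest achievable training error tends to $(\rho-\kappa/2)_+$. The smallest achievable cross-entropy, divided by $\log K$, has the same limit.

Third, {\bf corruption guarantees a finite fit once it reaches half the number of weights}. Under homogeneous noise, with $d\gg\log K$ and features in general position, $\Lt$ has a minimizer with probability tending to one if $\rho n\ge(\frac12+\delta)D$, for fixed $\delta>0$. This can fail if $\rho n\le(\frac12-\delta)D$.

\subsection{Prior work}
For {\em two classes}, \citet{Cover} showed that uniformly random labels on points in general position stop being separable at $n\approx2d$. \citet{CS} located the corresponding transition for a logistic model with Gaussian features. Finite-sample results appear in \citet{CLM} and \citet{Kuch}, and \citet{HLO} give a bound for arbitrary i.i.d.\ data that is sharp up to a constant factor. Random labels are used as a test of capacity by \citet{Zhang}, and as a regularizer by \citet{Xie}.

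For {\em multiple classes}, \citet{AA} characterize existence of the maximum likelihood estimator in terms of separation, and \citet{DH} give sufficient conditions through random Tverberg partitions. The strongest distribution-free bound that we know for our problem follows from the sample compression scheme of \citet{DS}. It shows that $n\ge D$ points admit at most $\binom nDK^D\le(en/d)^{Kd}$ labelings, and hence that at most $(1+o_P(1))D$ out of $O(D)$ uniformly corrupted labels can be predicted correctly. That argument applies whenever the scores are affine functions of $D$ parameters, and in this generality its conclusion is optimal (Section~\ref{sec:intuition}).

Our {\em proof techniques} draw on two sources. The use of a random sample of reference classes is in the spirit of \citet{ClSh}. The combinatorial input, Lemma~\ref{lem:count}, is a version of the Euler-type inequalities for balanced complexes proposed by \citet[Section 8]{KNN}; see also \citet{Oba}. Its proof combines the crossing parity of \citet{vK} with anisotropy in characteristic two, which is due to \citet{PP}. The same weighted crossing count is developed by \citet{AH}, and we claim no novelty for that method. The opening dimension count is the polynomial method for Sauer-type bounds, as in \citet{HMMS}. Finally, our extremal features are built from the moment curve, whose neighborliness is classical \citep{Gale}.

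\section{Main results}

\subsection{Intuition: why two weights?}\label{sec:intuition}
Take $X_i=(1,i,\dots,i^{d-1})$, so that each score is a polynomial in $i$. We can make class $k$ win at chosen data points by making its score positive there and negative elsewhere. Each isolated point uses two roots, one to cross above zero and one to cross back. Each class can therefore claim about $d/2$ points, for a total of $D/2$.

This strategy looks wasteful, since the winning class only needs to beat the other classes and does not need to cross a fixed threshold. If weights are shared across classes, it is in fact wasteful. With scores $f_{ik}=k\theta_i-k^2/2$, the choice $\theta_i=\Yt_i$ fits any $D$ labels using $D$ weights.

Why is no such saving possible when each class has its own weights? Choose a small random set of {\em reference classes}, and at each data point consider the best reference score. Typically this score lies below the score of a highly ranked label, but above the scores of a handful of other randomly drawn classes. It therefore behaves like a threshold. Moreover, the reference classes own only a small fraction of the weights, so there are few possibilities for which reference class leads at each point. Once we fix these leaders, every threshold is a {\em linear} function of $W$. We are then left with the problem of pushing a designated candidate above a linear threshold while holding the others below it, and a topological argument shows that this takes two dimensions per data point.

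\subsection{Results for linear classifiers}
\subsubsection{Theoretical results}
Our only requirement for the main bound is that the corruption is spread over many classes.
\begin{assumption}\label{asm:q}
For some $\gamma\in(0,\frac12]$, we have $q_i(k)\le\gamma$ for all $i$ and $k$.
\end{assumption}
\noindent Homogeneous noise satisfies this condition for any $\gamma\in[\frac1K,\frac12]$. Under Assumption~\ref{asm:q}, a correctly predicted label has relative rank at most $\gamma$, so $M_\gamma$ bounds the number of corrupted labels that any linear classifier predicts correctly.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{asm:q} holds. Then for any features and clean labels, and any integer $t\ge D/2$,
\begin{equation}\label{eqn:partial}
\PP{M_\gamma\ge t\mid I}\le\binom mt\, e^{10t}\,\big(3\gamma\log^2(e/\gamma)\big)^{t-D/2}.
\end{equation}
Furthermore, with $\zeta=26\gamma^{1/3}\log(1/\gamma)$,
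\begin{equation}\label{eqn:all}
\PP{M_\gamma=m\mid I}\le2^{D/2-(1-\zeta)m}.
\end{equation}
In particular, if $\gamma\to0$ and $m=O_P(D)$, then $M_\gamma\le(\frac12+o_P(1))D$.
\end{theorem}

The bound~\eqref{eqn:partial} allows the classifier to choose which corrupted labels to fit. The bound~\eqref{eqn:all} concerns fitting all of them, and shows that the threshold exceeds $D/2$ by at most a fraction that is polynomially small in $\gamma$.

Next we turn to the training loss. In the next two theorems, all quantities may vary along a sequence of problems unless they are declared fixed, and $K_0$ denotes the number of distinct values taken by the clean labels.

\begin{theorem}\label{thm:curve}
Consider homogeneous noise with fixed $\rho\in(0,1]$. Suppose that $K\to\infty$ and $Kd/n\to\kappa\in(0,\infty)$.
\begin{enumerate}
\item[(a)] For any features and clean labels,
\[\min_W\zLt(W)\ge\Big(\rho-\frac\kappa2\Big)_+-o_P(1),\qquad
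\inf_W\frac{\Lt(W)}{\log K}\ge\Big(\rho-\frac\kappa2\Big)_+-o_P(1).\]
\item[(b)] For any clean labels with $d/(K_0\log K)\to\infty$, there are features for which both left-hand sides converge in probability to $(\rho-\kappa/2)_+$.
\end{enumerate}
\end{theorem}

Taking $K_0=1$, we see that $d\gg\log K$ is enough for part (a) to be sharp. If $d\gg K\log K$, it is sharp for every choice of clean labels.

Existence of a minimizer is more delicate, because it can fail even when the training error is large. For instance, it fails if a single class can be separated from the rest, or if some feature is nonzero at only one data point. We exclude the latter type of degeneracy in the usual way.
\begin{assumption}\label{asm:X}
Any $d$ or fewer of the vectors $X_1,\dots,X_n$ are linearly independent.
\end{assumption}
\noindent This holds almost surely whenever the features have a joint density.

\begin{theorem}\label{thm:exist}
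Consider homogeneous noise, where $\rho$ may vary. Suppose that $K\to\infty$ and $d/\log K\to\infty$, and fix $\delta\in(0,\frac12)$.
\begin{enumerate}
\item[(a)] If $\rho n\ge(\frac12+\delta)Kd$, then for any clean labels and any features satisfying Assumption~\ref{asm:X}, $\Lt$ has a minimizer with probability tending to one.
\item[(b)] If $\rho n\le(\frac12-\delta)Kd$, then for any clean labels with $d/(K_0\log K)\to\infty$, there are features satisfying Assumption~\ref{asm:X} such that, with probability tending to one, the corrupted data are separable and $\Lt$ has no minimizer.
\end{enumerate}
\end{theorem}

Part (a) of each of these two theorems is proved in the appendix, and part (b) in Section~\ref{sec:example}.

\subsubsection{Proof of Theorem~\ref{thm:main}}
We begin with the threshold problem described in Section~\ref{sec:intuition}. Given vectors $v_{ij}\in\R^p$ for $i\in[h]$ and $j\in[b]$, call a sequence $J\in[b]^h$ {\em selectable} if there is some $w\in\R^p$ such that, for all $i$ and $j$,
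\[v_{ij}^\top w>0\quad\Longleftrightarrow\quad j=J_i.\]

\begin{lemma}\label{lem:count}
Let $b\ge3$, and let $J$ be uniform on $[b]^h$. For any vectors $v_{ij}\in\R^p$,
\[\PP{J\textnormal{ is selectable}}\le\PP{\Bin(h,1-2/b)\le p/2}.\]
\end{lemma}

\noindent The proof is in the appendix. Our next lemma carries this bound over to classifiers, where no threshold is given.

\begin{lemma}\label{lem:main}
Suppose Assumption~\ref{asm:q} holds, and consider any $h$ fixed data points. Let $\mathcal E$ be the event that some $W$ satisfies $U_i(W,Z_i)\le\gamma$ at all $h$ of them. Then for all $\eps,s\in(0,1]$,
\[\mathbb P(\mathcal E)\le\gamma^{-3\eps(h+D)}\cdot s^{-D/2}\cdot\big(s+3\gamma/\eps^2\big)^h.\]
\end{lemma}

\begin{proof}
Index the points by $[h]$. We can assume $3\gamma/\eps^2<1$, as otherwise the bound is at least one. Let $b=\lfloor\eps^2/\gamma\rfloor+1\ge4$.

\medskip\noindent{\em Step 1: auxiliary randomness.} For each $i$, draw candidates $C_{i1},\dots,C_{ib}$ from $q_i$ and a uniform position $J_i\in[b]$, all independently, and set $Z_i=C_{iJ_i}$. The $Z_i$'s then have the correct joint distribution. We call the other $b-1$ candidates {\em decoys}. Conditional on $Z=(Z_1,\dots,Z_h)$ and $J=(J_1,\dots,J_h)$, the decoys at point $i$ are i.i.d.\ draws from $q_i$.

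Independently, form $A\subseteq[K]$ by including each class independently with probability $\eps$. For each $i$, form the reference set $A_i\subseteq A$ by keeping each $k\in A$ independently with probability $q_i(k)/\gamma\le1$. For a fixed $i$, the classes therefore belong to $A_i$ independently, with probabilities $\eps q_i(k)/\gamma$.

\medskip\noindent{\em Step 2: counting the leaders.} Let $a_i(W)$ be the class in $A_i$ with the highest score at point $i$, breaking ties in favor of the smaller class index. Set $a_i(W)=1$ if $A_i$ is empty. Let $\Acal$ be the set of all vectors $a(W)=(a_1(W),\dots,a_h(W))$ that arise as $W$ varies.

The vector $a(W)$ is determined by which of the $N=\sum_i\binom{|A_i|}{2}$ inequalities $f_{ik}(W)\ge f_{il}(W)$ hold, where $k<l$ and $k,l\in A_i$. These are homogeneous linear inequalities in only $d|A|$ variables. (This is the one place where we use the fact that each class has its own weights.) The Sauer--Shelah lemma \citep{Sauer} bounds the number of outcomes, giving
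\[|\Acal|\le\sum_{j\le d|A|}\binom Nj\le\gamma^{-2d|A|}(1+\gamma^2)^N.\]
Since $\E|A|=\eps K$ and $\E N\le h(\eps/\gamma)^2/2$, we have
\begin{equation}\label{eqn:leaders}
\E\log|\Acal|\le2\eps D\log(1/\gamma)+h\eps^2/2.
\end{equation}

\medskip\noindent{\em Step 3: an upper bound.} For $a\in\Acal$ and $G\subseteq[h]$, let $\mathcal E_{a,G}$ be the event that some $W$ satisfies
\[f_{iC_{ij}}(W)-f_{ia_i}(W)>0\quad\Longleftrightarrow\quad j=J_i,\qquad\textnormal{for all }i\in G,\ j\in[b].\]
Condition on the candidates and the reference sets. The differences above are then fixed linear functions of $W\in\R^D$, while $J$ is still uniform. By Lemma~\ref{lem:count} and Markov's inequality, the conditional probability of $\mathcal E_{a,G}$ is at most
\[s^{-D/2}\,\E\big[s^{\Bin(|G|,1-2/b)}\big]\le s^{-D/2}(s+2/b)^{|G|}.\]
Now define
\[\Xi=\frac1{|\Acal|}\sum_{a\in\Acal}\ \sum_{G\subseteq[h]}\gamma^{h-|G|}\cdot\One{\mathcal E_{a,G}}.\]
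Summing over $G$ and using $b\ge\eps^2/\gamma$, we obtain
\begin{equation}\label{eqn:Xi}
\E\,\Xi\le s^{-D/2}(s+2/b+\gamma)^h\le s^{-D/2}(s+3\gamma/\eps^2)^h.
\end{equation}

\medskip\noindent{\em Step 4: a lower bound.} Next, condition instead on a value of $Z$ for which $\mathcal E$ holds, and fix weights $W$ that witness it and depend only on $Z$. Call point $i$ {\em good} if
\begin{enumerate}
\item[(i)] every class in $A_i$ scores strictly below $Z_i$, and
\item[(ii)] for each decoy, some class in $A_i$ scores at least as high as that decoy.
\end{enumerate}
By a union bound, (i) fails with probability at most $(\eps/\gamma)\cdot U_i(W,Z_i)\le\eps$. For a decoy $C\sim q_i$, we have $\PP{U_i(W,C)\le u}\le u$ for all $u\in[0,1]$. The probability that (ii) fails for this decoy is therefore at most
\[\E\big[e^{-(\eps/\gamma)U_i(W,C)}\big]\le\int_0^1e^{-\eps u/\gamma}\,\mathrm{d}u\le\gamma/\eps.\]
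There are $b-1\le\eps^2/\gamma$ decoys, so point $i$ is good with probability at least $1-2\eps$.

Let $G$ be the set of good points. Then $\mathcal E_{a(W),G}$ holds, so $\Xi\ge\gamma^{h-|G|}/|\Acal|$. Since $\Acal$ is independent of $Z$, Jensen's inequality and~\eqref{eqn:leaders} show that, on the event $\mathcal E$,
\[\E[\Xi\mid Z]\ge\exp\big\{-2\eps(h+D)\log(1/\gamma)-h\eps^2/2\big\}\ge\gamma^{3\eps(h+D)},\]
where the last step uses $\gamma\le\frac12$. Hence $\E\,\Xi\ge\gamma^{3\eps(h+D)}\,\mathbb P(\mathcal E)$, and comparing with~\eqref{eqn:Xi} proves the lemma.
\end{proof}

We can now deduce the theorem. Condition on $I$, which is independent of the $Z_i$'s.

For~\eqref{eqn:partial}, let $\eps=1/\log(e/\gamma)$ and $s=3\gamma/\eps^2$. The claim is trivial if $s>1$. Otherwise, since $\gamma^{-\eps}\le e$ and $D\le2t$, Lemma~\ref{lem:main} bounds the probability for any given set of $t$ corrupted points by
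\[e^{3(t+D)}\,2^t\,s^{t-D/2}\le e^{10t}s^{t-D/2}.\]
A union bound over the $\binom mt$ such sets proves~\eqref{eqn:partial}.

For~\eqref{eqn:all}, we can assume $D\le2m$. Taking $h=m$, $\eps=\gamma^{1/3}$, and $s=\frac12$ gives the bound
\[2^{D/2-m}\exp\big\{(9\log(1/\gamma)+6)\,\eps m\big\},\]
and $9\log(1/\gamma)+6\le26\log2\cdot\log(1/\gamma)$ for $\gamma\le\frac12$.

Finally, fix $\delta>0$ and apply~\eqref{eqn:partial} with $t=\lceil(\frac12+\delta)D\rceil$. If $m=O(D)$, the bound is at most $e^{O(D)}(3\gamma\log^2(e/\gamma))^{\delta D}$ for small $\gamma$, and this tends to zero as $\gamma\to0$. \qed

\subsubsection{Another perspective: counting classifiers}
Theorem~\ref{thm:main} can also be read as a statement about the size of the model. Let $\Pi(n,d,K)$ be the largest number of labelings of $n$ points in $\R^d$ that are produced, without ties, by $K$-class linear classifiers. Recall that sample compression gives $\Pi\le(en/d)^{Kd}$. The next result shows that, up to a logarithm, the correct base is smaller by a factor of $\sqrt K$.

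\begin{theorem}\label{thm:growth}
There are universal constants $c_1,c_2>0$ such that, for all $K\ge2$, $d\ge3$, and $n\ge Kd$,
\[\left(\frac{c_1\,n}{d\sqrt K}\right)^{(K-1)(d-2)}\le\Pi(n,d,K)\le\left(\frac{c_2\,n\log K}{d\sqrt K}\right)^{Kd}.\]
\end{theorem}
\begin{proof}
Apply~\eqref{eqn:partial} with $m=t=D$, uniform labels, and $\gamma=1/K$. This shows that any $D$ points admit at most $(e^{10}\sqrt{3K}\log(eK))^D$ labelings.

We extend the count to $n$ points by compression. Given a realizable labeling $y$, let $W_*$ be the unique weights of smallest Euclidean norm satisfying $f_{iy_i}(W)-f_{ik}(W)\ge1$ for all $i$ and all $k\ne y_i$. By the KKT conditions and Carath\'eodory's theorem, $W_*$ is a nonnegative combination of the gradients of at most $D$ active constraints. So there are $D$ points whose constraints alone yield $W_*$, and the labels of these points determine $y$. Multiplying by $\binom nD\le(en/D)^D$ gives the upper bound.

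For the lower bound, take $X_i=(1,i,\dots,i^{d-1})$, and let $r=\lfloor(d-1)/2\rfloor$ and $u=(K-1)r$. Cut $[n]$ into $2u+1$ nonempty intervals. Give class $K$ the odd-numbered intervals, and give $r$ of the even-numbered intervals to each other class. This labeling is realized by setting $w_K=0$ and, for each $k<K$, choosing a polynomial of degree $2r$ that is positive on the intervals of class $k$ and negative at all other data points. The number of such labelings is
\[\binom{n-1}{2u}\frac{u!}{(r!)^{K-1}}\ge\Big(\frac{n-1}{2u}\Big)^{2u}\Big(\frac{K-1}{e}\Big)^u\ge\Big(\frac{c_1n}{d\sqrt K}\Big)^{2u}.\]
The claim follows since $2u\ge(K-1)(d-2)$ and $\Pi\ge1$.
\end{proof}

\section{Features that attain the bounds}\label{sec:example}
We now turn the polynomial example into features that fit the uncorrupted labels as well as the corrupted ones. The features depend on the clean labels, but not on the outcome of the corruption.

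\begin{lemma}\label{lem:example}
Consider homogeneous noise. Let $\delta\in(0,\frac12)$, suppose that $d\ge14\delta^{-2}K_0\log K$, and let $n'=\min\{n,\lfloor(\frac12-\delta)D/\rho\rfloor\}$. There are features satisfying Assumption~\ref{asm:X} such that, with probability at least $1-1/K$, some $W$ has the following two properties.
\begin{itemize}
\item At each point $i\le n'$, it predicts $\Yt_i$, with cross-entropy loss less than $1$.
\item At each point $i>n'$, it predicts $Y_i$, with cross-entropy loss on $\Yt_i$ less than $1+R_i\log K$.
\end{itemize}
\end{lemma}
\begin{proof}
For each clean class $j$ that occurs, let $n_j$ be the number of points $i\le n'$ with $Y_i=j$, and define
\[\mu_j=\rho n_j/K,\qquad\tau=6\delta^{-1}\log K,\qquad r_j=\lfloor(1+\delta)\mu_j+\tau\rfloor.\]
Reserve a separate block of $2r_j+2$ coordinates for class $j$. This is possible because
\[\sum_j(2r_j+2)\le(1+\delta)(1-2\delta)d+K_0(2\tau+2)\le d.\]
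If $Y_i=j$, let $X_i$ be zero outside block $j$. Within the block, let it equal $(1,i,\dots,i^{2r_j},0)$ if $i\le n'$, and $(0,\dots,0,1)$ if $i>n'$.

For $k\ne j$, let $S_{jk}=\{i\le n':Y_i=j,\ \Yt_i=k\}$. Its size is binomial with mean $\mu_j$, so
\[\PP{|S_{jk}|>r_j}\le e^{\delta\mu_j}(1+\delta)^{-(1+\delta)\mu_j-\tau}\le(1+\delta)^{-\tau}\le K^{-3}.\]
With probability at least $1-1/K$, therefore, $|S_{jk}|\le r_j$ for all $j$ and $k\neq j$.

On this event, choose the weights in block $j$ as follows. At points $i\le n'$, give class $j$ the score zero, and give each class $k\ne j$ a large positive multiple of
\[\frac12-\prod_{l\in S_{jk}}(i-l)^2.\]
This polynomial equals $\frac12$ on $S_{jk}$ and is at most $-\frac12$ at every other integer. At points $i>n'$, give class $j$ the score $\log K$ and all other classes the score zero. Both properties then hold.

There are finitely many outcomes of the corruption, and for each one the properties are strict inequalities. They are therefore preserved by a small perturbation of the features, which we can choose so that Assumption~\ref{asm:X} holds.
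\end{proof}

To prove Theorem~\ref{thm:curve}(b), apply the lemma with $\delta=\sqrt{14K_0\log K/d}\to0$. Then $\frac1n\sum_{i>n'}R_i$ converges in probability to $(\rho-\kappa/2)_+$, which gives upper bounds matching part (a).

For Theorem~\ref{thm:exist}(b), we have $n'=n$, so the corrupted data are separable with probability at least $1-1/K$. In that case $\Lt$ is positive with infimum zero, and so it has no minimizer.

\section{Discussion}
We have shown that, with many classes and diffuse corruption of $O(Kd)$ labels, a linear classifier can absorb at most about one corrupted label for every two weights. This holds for any features that are fixed before the corruption is drawn. Under homogeneous noise with $d\gg\log K$ the rate is attained, and the same rate governs the training error, the cross-entropy, and the existence of the unpenalized estimator. This locates, for many classes, the point at which corruption can be relied on to keep the fit finite.

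Several questions remain open. First, we have not found the exact threshold for a fixed $K\ge3$. We have also made no attempt to optimize the constants in Theorem~\ref{thm:main}, and as stated they improve on parameter counting only for very large $K$. Second, our results concern the training loss and the existence of a minimizer. Bounds on its norm and test risk, like those of \citet{LB}, would need quantitative conditions on the features. Finally, many models have both shared and class-specific weights. Is the capacity of such a linear model one label per shared weight, plus half a label per class-specific weight?

\appendix
\section{Additional proofs}

\subsection{Proof of Lemma~\ref{lem:count}}
Suppose, for a contradiction, that the number of selectable sequences exceeds
\begin{equation}\label{eqn:sauer}
\sum_{u\le p/2}\binom hu(b-2)^u\,2^{h-u}=b^h\cdot\PP{\Bin(h,1-2/b)\le p/2}.
\end{equation}
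We work over the field $F=\mathbb F_2(\lambda_{ij}:i\in[h],j\in[b])$ of rational functions in independent indeterminates, which has characteristic two. We refer to the index $i$ as a row.

\paragraph{Step 1: weighting the selectable sequences.}
For $\alpha\in\{0,\dots,b-1\}^h$, define $\chi_\alpha(J)=\prod_i\lambda_{iJ_i}^{\alpha_i}$. Vandermonde matrices with distinct nodes are invertible, so the $\chi_\alpha$'s form a basis for the functions $[b]^h\to F$. Define the {\em order} of $\alpha$ as the number of rows with $\alpha_i\ge2$. The number of $\alpha$'s of order at most $p/2$ is exactly~\eqref{eqn:sauer}. Hence there is a nonzero $\omega_0:[b]^h\to F$, supported on selectable sequences, with $\sum_J\omega_0(J)\chi_\alpha(J)=0$ for all of these $\alpha$'s.

Choose $\alpha$ of the smallest possible order such that this sum is nonzero, and call its order $u$. Then $p\le2u-1$. After relabeling the rows, $\alpha_i\ge2$ exactly when $i\le u$. Define
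\[\omega(J_1,\dots,J_u)=\sum_{J_{u+1},\dots,J_h}\omega_0(J)\prod_{i>u}\lambda_{iJ_i}^{\alpha_i}.\]
Then $\omega\ne0$, and $\omega$ is supported on sequences that are selectable for the first $u$ rows. From now on we discard the other rows.

By minimality of $u$, the function $\omega$ is orthogonal to $\prod_{i\le u}\lambda_{iJ_i}^{\beta_i}$ for every $\beta\in\{0,\dots,b-1\}^u$ that has some entry $\beta_i\le1$. As the other exponents vary, the corresponding products span all functions of the other coordinates. So for each $i$, with all other coordinates held fixed,
\begin{equation}\label{eqn:balance}
\sum_{J_i}\omega(J)=\sum_{J_i}\lambda_{iJ_i}\,\omega(J)=0.
\end{equation}
Equivalently, $\omega\in\Omega_1\otimes\dots\otimes\Omega_u$, where $\Omega_i=\{\phi\in F^b:\sum_j\phi_j=\sum_j\lambda_{ij}\phi_j=0\}$. For $J,J'\in[b]^u$, let
\[z(J,J')=\omega(J)\,\omega(J')\prod_{i=1}^u(\lambda_{iJ_i}+\lambda_{iJ'_i}).\]
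This function is symmetric. It vanishes unless $J$ and $J'$ are {\em disjoint}, meaning that $J_i\ne J_i'$ for all $i$. By~\eqref{eqn:balance}, its sum over any single coordinate $J_i$ is zero.

\paragraph{Step 2: an invariant.}
Consider any vectors $g_{ij}\in\R^{2u-1}$ in general position, meaning that every $2u-1$ of them are linearly independent. Say that an unordered disjoint pair $\{J,J'\}$ {\em crosses} if
\[\sum_{i=1}^uc_i\,g_{iJ_i}=\sum_{i=1}^uc'_i\,g_{iJ'_i}\quad\textnormal{for some }c_i,c'_i>0.\]
Let $\nu\in F$ be the sum of $z(J,J')$ over all crossing pairs. We claim that $\nu$ does not depend on the vectors $g_{ij}$.

The determinants of different sets of $2u-1$ vectors are distinct irreducible polynomials, so two of them vanish simultaneously only on a set of codimension at least two. Any two configurations in general position can therefore be joined by a path along which determinants vanish finitely often, and only one at a time. By Cramer's rule, the coefficients of the linear dependence among $2u$ vectors are the signed determinants of their subsets of size $2u-1$. Thus $\nu$ can change only when the determinant of some set $T$ changes sign, and only through pairs whose $2u$ vectors include $T$.

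For such a pair to exist, $T$ must contain a single vector $g_{ij_0}$ from one row $i$, and two vectors from every other row. For each $j\ne j_0$, consider the dependence among $T\cup\{g_{ij}\}$. The coefficient of $g_{ij}$ changes sign. The coefficients on $T$ remain nonzero, and at the critical time they give the unique dependence among $T$, up to scaling. Their sign pattern therefore does not depend on $j$, up to an overall sign.

If this pattern gives the same sign to two vectors in one row, then none of the affected pairs crosses, either before or after. Otherwise, the vectors that share the sign of $g_{ij_0}$ determine a sequence $J'$, and the remaining vectors determine all coordinates of a sequence $J$ except for $J_i$. The pairs that start or stop crossing are then exactly these pairs $\{J,J'\}$, as $J_i$ ranges over $[b]\setminus\{j_0\}$. Since $F$ has characteristic two, the change in $\nu$ is $\sum_{J_i}z(J,J')=0$. This proves the claim.

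\paragraph{Step 3: the invariant is zero.}
Embed $\R^p$ in $\R^{2u-1}$, and let the $g_{ij}$'s be a small perturbation of the $v_{ij}$'s into general position. If $z(J,J')\ne0$, then $J$ and $J'$ are disjoint and are selected by some $w$ and $w'$. For every $i$, we then have
\[v_{iJ_i}^\top(w-w')>0>v_{iJ'_i}^\top(w-w').\]
These strict inequalities survive a sufficiently small perturbation, and they show that $\{J,J'\}$ does not cross. Therefore $\nu=0$.

\paragraph{Step 4: the invariant is not zero.}
Identify $\R^{2u-1}$ with the quotient of $(\R^2)^u$ by the line spanned by $((0,1),\dots,(0,1))$. Let $g_{ij}$ be the image of the vector that equals $(1,j)$ in the $i$th copy of $\R^2$ and is zero elsewhere. For a disjoint pair, the solutions of $\sum_ic_ig_{iJ_i}=\sum_ic_i'g_{iJ'_i}$ are exactly the multiples of $c_i=c'_i=1/(J_i-J'_i)$. All of these coefficients are nonzero, so their signs survive a small perturbation into general position. The pair therefore crosses exactly when one sequence exceeds the other in every coordinate. It follows that $\nu=B(\omega,\omega)$, where $B=B_1\otimes\dots\otimes B_u$ and
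\[B_i(\phi,\psi)=\sum_{j>j'}(\lambda_{ij}+\lambda_{ij'})\,\phi_j\psi_{j'}.\]
For $\phi,\psi\in\Omega_i$, we calculate
\begin{align*}
B_i(\phi,\psi)+B_i(\psi,\phi)&=\sum_{j,j'}(\lambda_{ij}+\lambda_{ij'})\phi_j\psi_{j'}=0,\\
B_i(\phi,\phi)&=\sum_j\lambda_{ij}\phi_j\sum_{j'\ne j}\phi_{j'}=\sum_j\lambda_{ij}\phi_j^2.
\end{align*}
The first identity shows that $B$ is symmetric on $\Omega_1\otimes\dots\otimes\Omega_u$. In characteristic two, this makes $\omega\mapsto B(\omega,\omega)$ additive on that space. We conclude that
\[\nu=B(\omega,\omega)=\sum_{J\in[b]^u}\omega(J)^2\prod_{i=1}^u\lambda_{iJ_i},\]
because the right-hand side is also additive, and the two sides agree on pure tensors by the second identity.

After clearing denominators, each $\omega(J)^2$ is a polynomial in which every exponent is even. In any monomial coming from the $J$th term, the indeterminates with odd exponents are thus exactly $\lambda_{1J_1},\dots,\lambda_{uJ_u}$. Different terms cannot cancel, and since $\omega\ne0$, we have $\nu\ne0$. This contradicts Step 3. \qed

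\subsection{Proof of Theorem~\ref{thm:curve}(a)}
Take $\gamma=1/\log K$, which satisfies Assumption~\ref{asm:q} for large $K$. Since $m\le n=O(D)$, Theorem~\ref{thm:main} gives $M_\gamma/n\le\kappa/2+o_P(1)$. We also have $m/n=\rho+o_P(1)$.

For any $W$, there are at least $m-M_\gamma$ points at which more than $\gamma K$ classes score at least as high as $\Yt_i$. Each of these points is misclassified, and has cross-entropy loss at least $\log(\gamma K)=(1-o(1))\log K$. All other points have nonnegative loss, and both bounds follow. \qed

\subsection{Proof of Theorem~\ref{thm:exist}(a)}
With probability tending to one, $m\ge m'=\lceil(1+\delta)D/2\rceil$. Condition on $I$, and fix a set $I'$ of $m'$ corrupted points. Their labels are i.i.d.\ and uniform. Call $W$ {\em separating} if $w_1,\dots,w_K$ are not all equal and
\[f_{i\Yt_i}(W)=\max_kf_{ik}(W)\quad\textnormal{for all }i\in I'.\]
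It suffices to show that, with probability tending to one, no $W$ is separating. Indeed, $\Lt$ is unchanged by adding the same vector to every $w_k$, so we can restrict to $\sum_kw_k=0$. If no $W$ is separating, then by compactness and homogeneity there is some $c>0$ such that, on this subspace,
\[n\Lt(W)\ge\sum_{i\in I'}\Big(\max_kf_{ik}(W)-f_{i\Yt_i}(W)\Big)\ge c\|W\|.\]
The continuous function $\Lt$ then attains its infimum.

Fix an integer $b\ge3$ with $(1-2/b)(1+\delta/2)>1$. We rule out two types of separating weights.

\paragraph{Case 1: some weight vector is shared by at least $b-1$ classes.}
In this case there are distinct classes $k_1,\dots,k_b$ with $w_{k_1}\ne w_{k_2}=\dots=w_{k_b}$. Let $v=w_{k_1}-w_{k_2}\neq0$. Within $I'$, we have $v^\top X_i\ge0$ at the points labeled $k_1$, and $v^\top X_i\le0$ at the points labeled $k_2,\dots,k_b$. By Assumption~\ref{asm:X}, the $X_i$'s orthogonal to $v$ number fewer than $d$ and are linearly independent. We can therefore perturb $v$ to make all of these inequalities strict.

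Let $h=\lceil(1+\delta/2)d/2\rceil$. The number of points in $I'$ with any given label is binomial with mean at least $(1+\delta)d/2$. Since $d/\log K\to\infty$, a Chernoff bound shows that, with probability tending to one, every label appears at least $h$ times. Condition on label counts with this property.

Now fix $k_1,\dots,k_b$. From each of these classes, sample $h$ points of $I'$ uniformly without replacement. Form $h$ rows, where row $i$ consists of the $i$th point sampled from each class, listed in increasing order of data index. Permuting the labels within a row changes neither the probability of the labeling nor the probability of drawing these rows. So, conditional on the rows, the positions $J_1,\dots,J_h$ of the points labeled $k_1$ are i.i.d.\ and uniform on $[b]$.

If a vector $v$ as above exists, then $J$ is selectable for this array of feature vectors. By Lemma~\ref{lem:count} and our choice of $b$, this has probability at most
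\[\PP{\Bin(h,1-2/b)\le d/2}\le e^{-c'd},\]
where $c'>0$ depends only on $\delta$ and $b$. A union bound over $k_1,\dots,k_b$ gives $K^be^{-c'd}\to0$.

\paragraph{Case 2: every weight vector is shared by fewer than $b-1$ classes.}
Let $t_i$ be the number of classes tied for the highest score at point $i$. Among these classes, at least $t_i(t_i-b)_+$ ordered pairs have different weight vectors. By Assumption~\ref{asm:X}, two classes with different weight vectors can tie at fewer than $d$ points. Hence
\[\sum_{i\in I'}t_i(t_i-b)_+\le K^2d.\]
Once $K^{2/3}\ge2b$, it follows that at most $2K^{2/3}d=o(D)$ points have $t_i>K^{2/3}$. If $W$ is separating, then every other point of $I'$ satisfies $U_i(W,\Yt_i)=t_i/K\le K^{-1/3}$. At least $(\frac12+\frac\delta2-o(1))D$ labels in $I'$ would thus have relative rank at most $K^{-1/3}$. By Theorem~\ref{thm:main}, applied to the points in $I'$ with $\gamma=K^{-1/3}$, the probability that any such $W$ exists tends to zero. \qed

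\end{document}
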